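# Physics-informed kernel learning beyond its highest mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed kernel learning (PIKL) minimizes a PDE-penalized risk over the Fourier modes of order at most $m$. We determine what it computes when the target oscillates as fast as the highest mode, or faster. On every Lipschitz domain, the frequencies resolved at a point form a convex set, which depends on the Sobolev weight $\lambda$ only through the limit of $m^{-1}\log(1/\lambda)$. This set is the nominal band when $\lambda$ is polynomially small, and is strictly larger when $\lambda$ is exponentially small. We compute it on cubes. Past the resolution limit, the truncation acts as an obstacle inside the domain. The purely data-driven estimator loses the wave on the obstacle only, whereas a strong PDE penalty erases every ray that meets it. An exact physical prior can therefore turn a gradual loss of accuracy into a jump. For the convection equation, we find the critical speed and the limit of the estimator on both sides of it. The relative error jumps from $0$ to at least $\sqrt{2/3}$.

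## 1. Introduction

**Physics-informed kernel learning.** Doumèche, Bach, Biau, and Boyer (2024) introduced PIKL as a kernel alternative to physics-informed neural networks (PINNs). The domain $\Omega$ is embedded in a torus, which we normalize to $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Given observations $Y_i=f^\star(X_i)+\varepsilon_i$ and a linear differential operator $\mathscr D$, the estimator is

$$
\hat f=\operatorname*{argmin}_{f\in H_m}\ \frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\lambda\|f\|^2_{H^s(\mathbb T^d)}+\mu\|\mathscr Df\|^2_{L^2(\Omega)},\tag{1}
$$

where $H_m=\mathrm{Span}\{e^{ik\cdot x}:k\in\mathbb Z^d,\ \|k\|_\infty\le m\}$.

**High-frequency setting.** Our question comes from the last row of Table 1 in that paper. The target there is $\sin(x-\beta t)$ with $\beta=40$, and the reported relative error is about $7\times10^{-9}$. The basis, as printed, has time frequencies $\pi k/2$ with $|k|\le20$. The largest is $10\pi\approx31.4$, so the target oscillates faster than every basis function. How far beyond its highest mode does PIKL remain accurate, and what does it return once it fails? We study this question for waves $A(x)e^{i\omega mS(x)}$, with $\omega$ fixed and $m\to\infty$.

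**Resolution of Fourier approximations.** A band-limited function can oscillate faster than its band on part of its domain, at the price of being exponentially large elsewhere (Berry, 1994; Ferreira and Kempf, 2006). The work closest to ours is that of Adcock and Huybrechs (2014). For an interval embedded in a period $T$ times longer, they prove that $2T\sin(\pi/2T)$ degrees of freedom per wavelength suffice without regularization. They also observe that finite precision changes this constant. Exponentially small eigenvalues of Gram matrices of this kind were studied by Slepian (1978) and, for general Toeplitz operators and matrices, by Finski (2025). In several variables, Huang (2026) shows that algebraic polynomials on a symmetric convex body are locally modeled by Paley–Wiener spaces. None of these works involves a differential penalty.

**Effect of the physical prior.** The statistical theory of physics-informed kernels now includes consistency (Bona-Pellissier et al., 2026), fast rates (Brogat-Motte et al., 2026), and minimax rates under modeling error (Doumèche, 2026). It concerns targets of fixed smoothness norm. The Fourier truncation is controlled through the bound $m^{-s}\|f^\star\|_{H^s}$ (Doumèche et al., 2025), which is of order one for our waves. To our knowledge, the limit of (1) in this regime has not been identified, even in dimension one.

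**Contributions.** Section 2 gives the sharp resolution limit of $H_m$, for every Lipschitz domain, smooth phase, and exponential rate of $\lambda$. On an interval, it shows that the constant of Adcock and Huybrechs is sharp and gives its exact dependence on the regularization. Section 3 identifies the limit of PIKL with interior data, including the shadow created by the PDE penalty. Section 4 solves the convection benchmark, with or without noise. The proofs are in the appendices.

## 2. The resolution of the PIKL space

Throughout, $\Omega$ is a Lipschitz domain with $\bar\Omega\subset(-\pi,\pi)^d$. The original method takes $\Omega\subset[-\pi/2,\pi/2]^d$. We write $\|f\|_E=\sup_E|f|$, and $O(m^{-\infty})$ means $O(m^{-N})$ for every $N$. The order $s\ge0$ is fixed, and $\lambda=\lambda_m>0$ satisfies

$$
\lambda_m m^{2s}\to0,\qquad \frac1{2m}\log\frac1{\lambda_m}\to a\in[0,\infty].\tag{2}
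$$

The first condition keeps the Sobolev penalty from damping the modes of $H_m$. Polynomial weights have $a=0$. To give a sense of scale, $\lambda=10^{-10}$ and $m=20$ give $(2m)^{-1}\log(1/\lambda)\approx0.58$.

**Resolvable frequencies.** Under (2), the estimator may grow to about $e^{am}$ outside $\Omega$. This suggests the norm

$$
N_{a,k}(f)=\max\Big(\|f\|_\Omega,\ \frac{\|f\|_{\mathbb T^d}}{\cosh(ak)}\Big).
$$

**Definition 2.1 (Resolution set).** For $x\in\bar\Omega$, let

$$
\mathcal B_a(x)=\overline{\mathrm{conv}}\,\Big\{\frac{\nabla p(x)}k:\ k\ge1,\ p\in H_k\text{ real-valued},\ N_{a,k}(p)\le1\Big\},
$$

and let $g_a(x,\xi)=\inf\{t>0:\xi\in t\,\mathcal B_a(x)\}$ be its gauge.

The set $\mathcal B_a(x)$ is symmetric and increases with $a$. Bernstein's inequality and the functions $\sin(k\cdot(z-x))$, $k\in\{\pm1\}^d$, give $\mathcal B_0(x)=[-1,1]^d$. Hence $g_a(x,\cdot)$ is a seminorm bounded by $\|\cdot\|_\infty$. For algebraic polynomials without a growth constraint, related convex sets appear in Bedford and Taylor (1986) and Baran (1992).

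For a real phase $S$, smooth near $\bar\Omega$, define

$$
\Gamma(x)=g_a(x,\nabla S(x)),\qquad O_\omega=\{x\in\Omega:\omega\Gamma(x)>1\},\qquad \omega_c=1/\sup_\Omega\Gamma .
$$

We call $O_\omega$ the *obstacle*.

**Theorem 2.2 (Sharp resolution).** *The function $\Gamma$ is continuous on $\Omega$, and $\sup_{\bar\Omega}\Gamma=\sup_\Omega\Gamma$. Assume (2) and let $\omega>0$.*

*(i) Let $B$ be smooth near $\bar\Omega$, with $\omega\Gamma<1$ on the support of $B|_{\bar\Omega}$. Then there are $f_m\in H_m$ such that, for every $j$,*

$$
\|f_m-Be^{i\omega mS}\|_{C^j(\bar\Omega)}=O(m^{-\infty}),\qquad \lambda_m\|f_m\|_{H^s}^2\to0 .
$$

*If $a>0$, the last quantity is $O(m^{-\infty})$.*

*(ii) If $f_m\in H_m$ and $\|f_m\|^2_{L^2(\Omega)}+\lambda_m\|f_m\|^2_{H^s}$ is bounded, then*

$$
\int_\Omega f_m\,e^{-i\omega mS}\,\psi=O(m^{-\infty})\qquad\text{for every }\psi\in C_c^\infty(O_\omega).
$$

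So for $\omega<\omega_c$ the wave is resolved with all its derivatives, up to the boundary. For $\omega>\omega_c$ it is lost on a nonempty open set. If $A$ is smooth and $\{\omega\Gamma=1\}$ is a null set, then

$$
\min_{f\in H_m}\ \|f-Ae^{i\omega mS}\|^2_{L^2(\Omega)}+\lambda_m\|f\|^2_{H^s}\ \longrightarrow\ \int_{O_\omega}|A|^2 .
$$

Indeed, (ii) gives the lower bound, and (i), applied to smooth approximations of $A\mathbf 1_{\{\omega\Gamma<1\}}$, gives the upper bound.

**Computing $\mathcal B_a$ for specific domains.** For $x\in\Omega$, define the *cost* of a frequency by

$$
\mathcal C_\Omega(x,\xi)=\inf\{a<\infty:\xi\in\mathcal B_a(x)\}.
$$

By Lemmas A.1 and A.2, $\mathcal B_a(x)=\{\mathcal C_\Omega(x,\cdot)\le a\}$ for finite $a$, and $\mathcal B_\infty(x)=\{\mathcal C_\Omega(x,\cdot)<\infty\}$. For $0<\alpha<\pi$ and $\alpha\le b\le\pi$, put

$$
J_\alpha(b)=\int_\alpha^b\sqrt{\frac{\cos t-\cos b}{\cos\alpha-\cos t}}\,dt .
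$$

This function increases continuously from $0$ to $J_\alpha(\pi)=2\log\cot(\alpha/4)$.

**Proposition 2.3 (Closed-form resolution sets).**

*(Interval) Let $\Omega=(-\alpha,\alpha)$, and let $b$ solve $J_\alpha(b)=\min(a,J_\alpha(\pi))$. Then, for $x\in\Omega$,*

$$
\mathcal B_a(x)=[-\gamma(x),\gamma(x)],\qquad \gamma(x)=\sqrt{\frac{\cos x-\cos b}{\cos x-\cos\alpha}},\qquad \min\gamma=\gamma(0)=\frac{\sin(b/2)}{\sin(\alpha/2)} .
$$

*(Product) Costs are additive:*

$$
\mathcal C_{\Omega_1\times\Omega_2}\big((x_1,x_2),(\xi_1,\xi_2)\big)=\mathcal C_{\Omega_1}(x_1,\xi_1)+\mathcal C_{\Omega_2}(x_2,\xi_2).
$$

This determines $\mathcal B_a$ on cubes. Shrinking the domain enlarges $\mathcal B_a$, so every $a>0$ gives a strict gain over the nominal band, on every domain.

Suppose that $\Omega$ lies between the ball $\{\|x\|_2<\pi/2\}$ and the cube $(-\pi/2,\pi/2)^d$, and that $a\ge2d\log(1+\sqrt2)$. Then the plane phase $S=\xi\cdot x$ has $\omega_c=\sqrt2/\|\xi\|_\infty$. The cube gives the lower bound, and restriction to the coordinate axes gives the upper bound.

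**Remark 2.4 (Modes per wavelength).** With $T=\pi/\alpha$, the threshold on the interval is

$$
\frac{2T\sin(\pi/2T)}{\sin(b/2)}
$$

degrees of freedom per wavelength. It equals $2T$ when $a=0$, and reaches the constant of Adcock and Huybrechs (2014) exactly when $a\ge J_\alpha(\pi)$. For $b=\pi$, $\gamma$ is the factor in Videnskii's inequality (see Borwein and Erdélyi, 1995). Elliptic integrals like $J_\alpha$ occur in Slepian's (1978) asymptotics for discrete prolate functions.

## 3. Hybrid modeling: The shadow of the obstacle

**Waves and rays.** Let $\mathscr D=\sum_{|\nu|\le r}c_\nu\partial^\nu$ have real constant coefficients, and put $P(\xi)=\sum_{|\nu|=r}c_\nu\xi^\nu$. We use the setting of geometrical optics (Lax, 1957). Near $\bar\Omega$, the phase satisfies

$$
P(\nabla S)=0,\qquad v:=(\nabla P)(\nabla S)\ne0 .
$$

There are then differential operators $\mathscr L_j$ with smooth coefficients, independent of $\kappa$, such that

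$$
e^{-i\kappa S}\mathscr D(e^{i\kappa S}B)=\sum_{j=1}^r(i\kappa)^{r-j}\mathscr L_jB,\qquad \mathscr L:=\mathscr L_1=v\cdot\nabla+c(x).\tag{3}
$$

A *ray* is a maximal integral curve of $v$ in $\Omega$. Since $(\nabla^2S)v=0$, rays are straight segments. The *shadow* $\Sigma_\omega$ is the union of the rays that meet $O_\omega$.

The target is $f^\star_m=(A+o(1))e^{i\omega mS}$, uniformly on $\bar\Omega$, where $A$ is smooth and $\mathscr LA=0$ near $\bar\Omega$. The estimator is linear in the responses and commutes with conjugation. Our results therefore also give the limit of $\hat f$ for real waves and for finite sums of waves.

**The limit of the estimator.** We make the following assumptions.

- The boundary $\partial\Omega$ is $C^1$ outside a closed set of zero surface measure.
- The $X_i$ are i.i.d. uniform on $\Omega$, and $n/(m^{2d}\log m)\to\infty$.
- The $\varepsilon_i$ are i.i.d., centered, independent of the $X_i$, and of fixed finite variance.
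- The weight $\mu_m\ge0$ is bounded by a power of $m$, and $\tau_m:=|\Omega|\,\mu_m(\omega m)^{2r-2}\to\tau\in[0,\infty]$.

On $L^2(\Omega)$, define

$$
E(B)=\|B-A\|^2_{L^2(\Omega)}+\tau\|\mathscr LB\|^2_{L^2(\Omega)},\qquad e(\omega)=\min\{E(B):B=0\text{ a.e. on }O_\omega\}.
$$

The second term of $E$ is dropped if $\tau=0$, and is replaced by the constraint $\mathscr LB=0$ if $\tau=\infty$. The minimizer $A_\omega$ exists and is unique by strong convexity and lower semicontinuity. For fixed $\tau$, the function $e$ is nondecreasing, so it is continuous outside a countable set. It vanishes for $\omega<\omega_c$.

**Theorem 3.1 (Obstacle and shadow).** *Assume (2) and the conditions above. If $e$ is right-continuous at $\omega$, then*

$$
\|\hat f-A_\omega e^{i\omega mS}\|_{L^2(\Omega)}\to0\quad\text{in probability.}
$$

*If $\omega<\omega_c$, then $A_\omega=A$. In general,*

$$
A_\omega=A\,\mathbf 1_{\Omega\setminus O_\omega}\ \text{ if }\tau=0,\qquad A_\omega=A\,\mathbf 1_{\Omega\setminus\Sigma_\omega}\ \text{ if }\tau=\infty .
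$$

The truncation forces the amplitude to vanish on the obstacle, and the penalty transports this zero along the rays. For example, let $\mathscr L=v\cdot\nabla$ with $\|v\|_2=1$, and let $0<\tau<\infty$. On a piece of ray of length $\ell$ that joins $\partial\Omega$ to the obstacle,

$$
A_\omega=A\Big(1-\frac{\cosh(t/\sqrt\tau)}{\cosh(\ell/\sqrt\tau)}\Big),
$$

where $t$ is the arclength from $\partial\Omega$. The damage thus spreads over a distance $\sqrt\tau$. When $r\ge2$, every fixed $\mu>0$ gives $\tau=\infty$. The phenomenon also occurs for polynomial weights $\lambda_m$, and then $O_\omega=\{\omega\|\nabla S\|_\infty>1\}$ on every domain.

**The wave equation on the square.** Take $\mathscr D=\partial_t^2-4\partial_x^2$ on $(-\pi/2,\pi/2)^2$, with $a\ge4\log(1+\sqrt2)$. The target $e^{i\omega m(t+x/2)}$ is an exact solution, and $\omega_c=\sqrt2$. For $\sqrt2<\omega<2\sqrt2$, Proposition 2.3 gives

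$$
O_\omega=\{|t|<\tfrac\pi2u\},\qquad \Sigma_\omega=\{|x+2t|<\tfrac\pi2(1+2u)\},\qquad u=\tfrac2\pi\arccos\frac1{\omega^2-1}.
$$

The limits of the squared relative $L^2$ error are the area fractions of these sets.

| | $\omega<\sqrt2$ | $\sqrt2<\omega<2\sqrt2$ | as $\omega\downarrow\sqrt2$ |
|---|---|---|---|
| Sobolev estimator ($\mu=0$) | $0$ | $u$ | $0$ |
| PIKL (fixed $\mu>0$) | $0$ | $1-(1-u)^2/2$ | $1/2$ |

Just past the threshold, the exact prior removes half of the energy of the wave, while the data-driven estimator remains almost accurate. This compares biases, since our sample sizes make both variances negligible.

## 4. PDE solving: A phase transition for the convection equation

**Setting.** Consider $\mathscr D=\partial_t+\omega m\,\partial_x$ on $(-\alpha,\alpha)\times\mathbb T$, with solution $f^\star_m=\sin(x-\omega m(t+\alpha))$. Only the initial condition is observed:

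$$
X_i=(-\alpha,Z_i),\qquad Y_i=\sin Z_i+\varepsilon_i .
$$

The $Z_i$ are i.i.d. uniform on $\mathbb T$, and the noise is as in Section 3. Let $b$ be as in Proposition 2.3, and put $\omega_c=\sin(b/2)/\sin(\alpha/2)$.

**Theorem 4.1 (Critical speed).** *Assume (2), fix $\mu>0$, and let $n/(m\log m)\to\infty$. The limits below are in $L^2((-\alpha,\alpha)\times\mathbb T)$, in probability.*

*(i) If $\omega<\omega_c$, then $\hat f-f_m^\star\to0$. If moreover $a>0$ and there is no noise, the error is $O(m^{-\infty})$ with probability tending to one.*

*(ii) If $\omega>\omega_c$, define $t_\omega\in(0,\alpha]$ and $\ell$ by*

$$
\cos t_\omega=\frac{\omega^2\cos\alpha-\cos b}{\omega^2-1},\qquad \ell=\alpha-t_\omega .
$$

*Then*

$$
\hat f-\frac{(\ell-(t+\alpha))_+}{\ell+2\pi\mu}\,f_m^\star\to0 .
$$

*The squared relative error has a limit, which is at least $1-\ell/(3\alpha)>2/3$.*

Above the critical speed, the computed wave has the correct phase, but its amplitude decreases linearly. It reaches zero before half of the time interval has elapsed, and stays there. No fixed value of $\mu$ prevents this.

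**Comparison with the original benchmark.** The printed basis and the unit time interval of Doumèche et al. (2024) correspond to $\alpha=\pi/4$ and $\beta=\pi\omega m/2$. At $m=20$, our formula for the critical speed ranges from $31.4$ for $a=0$ to $82.1$ for large $a$. (Their displayed matrix suggests a penalty over a time interval of length two. The largest resolvable speed is then $44.4$.) In both cases $\beta=40$ is outside the nominal band but below the largest resolvable speed. This is consistent with their table, although an asymptotic theorem does not predict its digits. The theorem also shows that PIKL has a high-speed failure of its own, comparable to the one Krishnapriyan et al. (2021) observed for PINNs. Here it occurs at the exact minimizer of a convex risk.

## 5. Conclusion and future directions

**Conclusion.** To resolve a wave $Ae^{i\kappa S}$ with nonvanishing amplitude, PIKL asymptotically needs $m>\kappa\sup_\Omega g_a(x,\nabla S)$. With exponentially small regularization, this is fewer modes than the nominal band suggests. Below that number, the estimator solves a transport problem with an artificial obstacle, and the PDE weight decides how far the error spreads.

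**Future directions.** Our results are asymptotic and assume exact arithmetic. When $a>0$, the coefficients can be exponentially large, so an implementation should be expected to need a number of digits proportional to $m$. We have not treated the transition window at $\omega_c$, the other exceptional values in Theorem 3.1, or waves with caustics. We have not optimized the sample size in Section 3, and we have no closed form for $\mathcal B_a(x)$ at a general point of the disk.

## Appendix A. Polynomial inequalities on Lipschitz domains

Constants $c,C>0$ do not depend on $m$. We write $D(x,\rho)$ for a ball in the torus, and $\delta_a(x,y)=\sup_{\xi\in\mathcal B_a(x)}\xi\cdot y$. Applying Definition 2.1 to $\mathrm{Re}(e^{i\vartheta}f)$ gives

$$
|\partial_yf(x)|\le k\,\delta_a(x,y)\,N_{a,k}(f),\qquad f\in H_k .\tag{4}
$$

We use two classical devices. The first is composition with the Chebyshev polynomials $T_N$, as in the polynomial inverse image method (Totik, 2001). The second is localization by fast decreasing polynomials (Ivanov and Totik, 1990), here powers of

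$$
q_x(z)=\frac1d\sum_{j=1}^d\cos^2\frac{z_j-x_j}2\in H_1 .
$$

One has $0\le q_x\le1$, $q_x(x)=1$, $\nabla q_x(x)=0$, and $q_x\le e^{-c\rho^2}$ outside $D(x,\rho)$.

The first lemma is standard; compare Pawłucki and Pleśniak (1986).

**Lemma A.1 (Growth and Markov inequalities).** *Let $f\in H_m$.*

*(i) For $z\in\mathbb C^d$ with $\mathrm{dist}(z,\Omega)\le2\pi\sqrt d$, one has $|f(z)|\le e^{Cm\sqrt{\mathrm{dist}(z,\Omega)}}\|f\|_\Omega$.*

*(ii) For a unit vector $y$ and $1\le j\le m$, one has $\|\partial_y^jf\|_\Omega\le(Cm^2/j)^j\|f\|_\Omega$.*

*(iii) One has $\|f\|_\Omega\le Cm^d\|f\|_{L^2(\Omega)}$.*

*In particular, there is $0<a_\Omega<\infty$ such that $N_{a,m}=\|\cdot\|_\Omega$ on $H_m$, and $\mathcal B_a=\mathcal B_\infty$, for all $a\ge a_\Omega$.*

*Proof.* By the cone condition, there are $\ell\in(0,1)$ and finitely many bases $(v_1,\dots,v_d)$ of integer vectors such that each $x\in\bar\Omega$ satisfies $x+\sum_l[0,\ell]v_l\subset\bar\Omega$ for one of them. The function $f(x+\sum_l t_lv_l)$ is a trigonometric polynomial of degree at most $Cm$ in each $t_l$.

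The Green function of a circular arc grows like the square root of the distance near an endpoint. The Bernstein–Walsh inequality therefore gives $|F(t)|\le e^{Ck\sqrt{|t|}}\|F\|_{[0,\ell]}$ for a trigonometric polynomial $F$ of degree $k$ and bounded $t\in\mathbb C$. Apply this in each variable, with $x$ nearest to $z$, to obtain (i).

Cauchy's estimate with radius $(j/m)^2$ gives (ii). By (ii) with $j=1$, $|f|\ge\|f\|_\Omega/2$ on a parallelepiped of side $cm^{-2}$ in $\bar\Omega$, which gives (iii). The last statement follows from (i). ∎

**Lemma A.2 (Comparison of resolution sets).** *Let $x\in\bar\Omega$, $0<\rho<1$, and $\|h\|_2\le1$ satisfy $(\bar\Omega\cap D(x,\rho))+h\subset\bar\Omega$. Let $0\le a\le a'<\infty$, and assume that $a'=a$ or $D(x,\rho)\subset\Omega$. Then*

$$
\mathcal B_{a'}(x+h)\subset(1+\eta)\,\mathcal B_a(x),\qquad \eta=C\rho^{-2}\big(a'-a+\|h\|_2^{1/2}\big).\tag{5}
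$$

*Moreover, $g_a(x,\xi)$ is jointly continuous on $[0,\infty)\times\Omega\times\mathbb R^d$. For fixed $a$, it is upper semicontinuous on $\bar\Omega\times\mathbb R^d$.*

*Proof.* We first show that Definition 2.1 is unchanged if we require $k\ge k_0$. Let $p$ be as in the definition and let $0<t<1$. Then $N_{a,Nk}(T_N(tp))\le1$. With $\cos\theta=tp(x)$,

$$
\frac{\nabla [T_N(tp)](x)}{Nk}=\frac{\sin N\theta}{\sin\theta}\cdot\frac{t\nabla p(x)}k .
$$

The first factor has $1$ as a limit point when $N\to\infty$. Letting $t\to1$ proves the claim.

Now let $p\in H_k$ be real with $N_{a',k}(p)\le1$. Put $\ell=\lceil\eta k\rceil$ and $\tilde p=q_x^\ell\,p(\cdot+h)$. On $\bar\Omega\cap D(x,\rho)$, $|\tilde p|\le1$ by hypothesis. On the rest of $\bar\Omega$, Lemma A.1 gives

$$
|\tilde p|\le\exp\big(-c\rho^2\ell+Ck\|h\|_2^{1/2}\big)\le1,
$$

provided the constant in $\eta$ is large enough.

If $a'=a$, then $\|\tilde p\|_{\mathbb T^d}\le\cosh(ak)$. If $D(x,\rho)\subset\Omega$, the same bound holds, because $|\tilde p|\le1$ on this ball and $|\tilde p|\le e^{-c\rho^2\ell+(a'-a)k}\cosh(ak)$ outside it. Thus $N_{a,k+\ell}(\tilde p)\le1$. Since $\nabla\tilde p(x)=\nabla p(x+h)$, we get $\nabla p(x+h)/k\in(1+\eta+1/k)\mathcal B_a(x)$. Letting $k_0\to\infty$ proves (5).

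Joint continuity follows from (5), monotonicity in $a$, and the bound $g_a(x,\cdot)\le\|\cdot\|_\infty$.

Finally, the convex hull in Definition 2.1 contains a neighborhood of $0$. So $g_a(x,\xi)<t$ implies a finite representation

$$
\xi=\sum_jt_j\frac{\nabla p_j(x)}{k_j},\qquad t_j\ge0,\quad\sum_jt_j<t,\quad N_{a,k_j}(p_j)\le1.\tag{6}
$$

For $(x',\xi')$ near $(x,\xi)$, the vector $\xi'-\sum_jt_j\nabla p_j(x')/k_j$ is small, so $g_a(x',\xi')<t$. ∎

**Lemma A.3 (Iterated Bernstein inequality).** *Let $a<\infty$, $x_0\in\Omega$, $\|y\|_2=1$, and $\Lambda>\delta_a(x_0,y)$. There are $a'>a$, $\epsilon>0$, and a ball $U\subset\Omega$ centered at $x_0$ such that, for large $m$,*

$$
\|\partial_y^jf\|_U\le(\Lambda m)^jN_{a',m}(f),\qquad f\in H_m,\quad0\le j\le\epsilon m .
$$

*Proof.* Note that $\Lambda>\|y\|_1\ge1$. By (5), we can choose $\Lambda_0<\Lambda$, $a'>a$, and $\rho>0$ so that $U'=D(x_0,2\rho)\subset\Omega$ and $\delta_{a'}(\cdot,y)\le\Lambda_0$ on $U'$. Put $U=D(x_0,\rho)$. For small $\rho$, $q_x\ge1/2$ on $U'$ whenever $x\in U$.

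Fix $x\in U$ and assume $N_{a',m}(f)=1$. Let $\ell=\lceil\eta m\rceil$ with $\eta>0$ small, and let $F_j=q_x^\ell\,\partial_y^jf\in H_{m+\ell}$. We prove by induction that $N_{a',m+\ell}(F_j)\le(\Lambda m)^j$. This is clear for $j=0$. For $j\ge1$, we check three bounds.

- On $\mathbb T^d$, Bernstein's inequality gives $|F_j|\le(\|y\|_1m)^j\cosh(a'm)$.
- On $\Omega\setminus U'$, Lemma A.1 gives $|F_j|\le e^{-c\rho^2\eta m}(Cm/j)^jm^j$. This is at most $m^j$ when $j\le\epsilon m$ and $\epsilon$ is small in terms of $\rho$ and $\eta$.
- On $U'$, $F_j=\partial_yF_{j-1}-\ell(\partial_yq_x/q_x)F_{j-1}$. By (4), $|F_j|\le((m+\ell)\Lambda_0+C\ell)(\Lambda m)^{j-1}$. This is at most $(\Lambda m)^j$ when $\eta$ is small and $m$ is large.

We choose $\eta$ first and then $\epsilon$. The result follows because $F_j(x)=\partial_y^jf(x)$. ∎

## Appendix B. Proofs of the main results

For $a<\infty$, call a sequence $f_m\in H_m$ *$a$-admissible* if

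$$
\|f_m\|_{L^2(\Omega)}=O(1),\qquad \|f_m\|_{L^2(\mathbb T^d)}\le e^{am+o(m)} .
$$

### B.1 Proof of Theorem 2.2

If $a=\infty$, we replace it by $a_\Omega$ in this proof. We show that the sequences constructed in (i) are $a$-admissible, and that (ii) holds for every $a$-admissible sequence. The sequences in (ii) are $a$-admissible by (2), or by Lemma A.1 when $a=\infty$.

Continuity of $\Gamma$ follows from Lemma A.2. At $x\in\partial\Omega$, (5) applies to small $h$ in an inward Lipschitz cone and gives $\Gamma(x)\le\liminf_{h\to0}\Gamma(x+h)$. So the two suprema agree. Replacing $S$ by $\omega S$, we assume that $\omega=1$.

**Proof of (i).** Suppose first that $a=0$. Multiply $B$ by a cutoff that leaves it unchanged on $\bar\Omega$, so that $\|\nabla S\|_\infty<1$ on its compact support. By integration by parts, the Fourier coefficients of $Be^{imS}$ with $\|k\|_\infty>m$ are $O(\|k\|_\infty^{-N})$ for every $N$, uniformly in $m$. The Fourier truncation has $H^s$ norm $O(m^s)$ and satisfies all the requirements.

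Now let $a>0$. By a partition of unity, we may assume that $B$ is supported in an arbitrarily small neighborhood of a point $x_0\in\bar\Omega$ with $\Gamma(x_0)<1$. Write $\nabla S(x_0)$ as in (6) with $t=1$. Multiply each $p_j$ by a constant in $(-1,0)$ close to $-1$. Then $\theta_j=\arccos p_j$ is smooth near $\bar\Omega$, and $\nabla\theta_j=-\nabla p_j/\sin\theta_j$. With new weights $t_j\ge0$, we obtain

$$
\nabla S(x_0)=\sum_jt_j\frac{\nabla\theta_j(x_0)}{k_j},\qquad\sum_jt_j=1-3\epsilon,\quad\epsilon>0 .
$$

We may assume that $\phi=S-\sum_jt_j\theta_j/k_j$ satisfies $\|\nabla\phi\|_\infty\le\epsilon$ on the support of $B$.

Let $N_j=\lfloor t_jm/k_j\rfloor$, omitting the indices with $t_j=0$. Expand the product of the identities

$$
e^{iN_j\theta_j}=T_{N_j}(p_j)+i\sin\theta_j\cdot T'_{N_j}(p_j)/N_j .
$$

This gives $Be^{imS}=\sum_Ih_{m,I}Q_{m,I}$, where $I$ runs over the subsets of indices and

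$$
Q_{m,I}=\prod_{j\notin I}T_{N_j}(p_j)\prod_{j\in I}\frac{T'_{N_j}(p_j)}{N_j},\qquad h_{m,I}=B\,e^{i(mS-\sum_jN_j\theta_j)}\prod_{j\in I}(i\sin\theta_j).
$$

The trigonometric polynomial $Q_{m,I}$ has degree at most $(1-3\epsilon)m$. Its derivatives of each fixed order are polynomially bounded on $\bar\Omega$, and $\|Q_{m,I}\|_{\mathbb T^d}\le m^Ce^{(1-3\epsilon)am}$.

The function $h_{m,I}$ is $e^{im\phi}$ times a compactly supported amplitude that is bounded in $C^\infty$. By integration by parts, its Fourier truncation $\tilde h_{m,I}$ at degree $\lfloor2\epsilon m\rfloor$ differs from it by $O(m^{-\infty})$ in every $C^j(\mathbb T^d)$.

Hence $f_m=\sum_I\tilde h_{m,I}Q_{m,I}$ belongs to $H_m$ and approximates $Be^{imS}$ as claimed. Moreover, $\|f_m\|_{H^s}\le m^Ce^{(1-3\epsilon)am}$, so $\lambda_m\|f_m\|^2_{H^s}$ decays exponentially.

**Proof of (ii).** By a partition of unity, it suffices to treat $\psi$ supported near a point $x_0\in\Omega$ with $\nabla S(x_0)\notin\mathcal B_a(x_0)$. By separation, there are a unit vector $y$ and numbers $\Lambda,\Lambda_1$ with

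$$
\delta_a(x_0,y)<\Lambda<\Lambda_1<\partial_yS(x_0).
$$

Take $U$ and $a'$ from Lemma A.3, and shrink $U$ so that $\inf_U\partial_yS>\Lambda_1$. Admissibility and Lemma A.1 give $N_{a',m}(f_m)=O(m^d)$.

Let $\chi\in C_c^\infty(U)$ be a Gevrey cutoff, equal to $1$ near $x_0$, with $\|\partial_y^l\chi\|_\infty\le C(Cl^2)^l$. For $j=\lfloor m^{1/3}\rfloor$, Leibniz's formula gives

$$
\|\partial_y^j(\chi f_m)\|_{L^2}\le Cm^d(\Lambda m+Cj^2)^j .
$$

The part of $\chi f_m$ with frequencies $|\xi\cdot y|\ge\Lambda_1m$ therefore has $L^2$ norm $O(m^{-\infty})$.

Let $\psi$ be supported where $\chi=1$. Integration by parts in the direction $y$ shows that the part of $\bar\psi e^{imS}$ with frequencies $|\xi\cdot y|<\Lambda_1m$ also has $L^2$ norm $O(m^{-\infty})$. Plancherel's formula concludes the proof. ∎

### B.2 Proof of Proposition 2.3

**A potential for the interval.** The case $a=0$ was noted after Definition 2.1, and Lemma A.1 reduces $a=\infty$ to finite $a$. Let $0<a<\infty$. On the upper half-plane, define

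$$
G(z)=\sqrt{\frac{\cos z-\cos b}{\cos z-\cos\alpha}},\quad G(i\infty)=1,\qquad V(z)=\mathrm{Im}\int_0^zG .
$$

The function $G-1$ is holomorphic in $w=e^{iz}$, vanishes at $w=0$, and has integrable boundary singularities. Extend $V$ by $V(\bar z)=V(z)$. Then $V$ is continuous and $2\pi$-periodic, and $V(z)=|\mathrm{Im}\,z|+O(1)$.

The boundary values of $G$ are positive on $(-\alpha,\alpha)$ and on $(b,2\pi-b)$. They equal $i|G|$ on $(\alpha,b)$ and $-i|G|$ on $(-b,-\alpha)$. Consequently:

- $V=0$ on $[-\alpha,\alpha]$, $V=J_\alpha(b)$ on $[b,2\pi-b]$, and $V\le a$ on $\mathbb R$.
- $V$ is subharmonic, with Riesz measure $d\sigma=\pi^{-1}\mathrm{Re}\,G(t)\,dt$ of mass $2$ on $\mathbb T$. It is harmonic off these two arcs, and off the first arc alone if $b=\pi$.
- $V(x+it)=\gamma(x)t+o(t)$ as $t\downarrow0$, for $|x|<\alpha$.

**Upper bound.** Let $p\in H_k$ be real with $N_{a,k}(p)\le1$. Let $u=\log|p+\sqrt{p^2-1}|\ge0$ be the Green function of $[-1,1]$ composed with $p$. It is subharmonic, vanishes on $[-\alpha,\alpha]$, and is at most $ak$ on $\mathbb R$. Also $u\le k|\mathrm{Im}\,z|+O(1)$.

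So $u-kV$ is bounded above, nonpositive on the support of $\sigma$, and subharmonic elsewhere. The two ends of the cylinder are removable singularities, and the maximum principle gives $u\le kV$. Comparing normal derivatives at $x$ gives $|p'(x)|\le k\gamma(x)\sqrt{1-p(x)^2}$. Hence $\delta_a(x,1)\le\gamma(x)$.

**Lower bound.** By Liouville's theorem, there is a constant $c_0$ such that

$$
V(z)=c_0+\int\log\Big|\sin\frac{z-t}2\Big|\,d\sigma(t).
$$

Choose real points $t_{1,m},\dots,t_{2m,m}$ whose counting measures, divided by $m$, converge weakly to $\sigma$. Put

$$
f_m(z)=e^{c_0m}\prod_{l=1}^{2m}\sin\frac{z-t_{l,m}}2\in H_m .
$$

Then $m^{-1}\log|f_m|\to V$ off the real axis. Since the logarithmic kernel is upper semicontinuous, $\limsup m^{-1}\log\|f_m\|_K\le\max_KV$ for every compact $K\subset\mathbb R$. Thus $N_{a,m}(f_m)\le e^{o(m)}$.

Let $\Lambda>\delta_a(x,1)$. In the Taylor series of $f_m$ at $x$, use Lemma A.3 for $j\le\epsilon m$ and Bernstein's inequality on $\mathbb T$ for $j>\epsilon m$. This gives

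$$
|f_m(x+it)|\le e^{o(m)}\Big(e^{\Lambda mt}+e^{am}\sum_{j>\epsilon m}(et/\epsilon)^j\Big).
$$

For small $t>0$, the second term is bounded. Hence $V(x+it)\le\Lambda t$, and $\gamma(x)\le\Lambda$. This proves the interval formula.

**Products.** Write $x=(x_1,x_2)$ and $\xi=(\xi_1,\xi_2)$. Let $w_l(z)=\chi_l(z)e^{im\xi_l\cdot z}$, where $\chi_l$ is a nonzero bump function with small support around $x_l$.

Suppose that $g_{a_l}(x_l,\xi_l)<1$ in $\Omega_l$, for $l=1,2$. By Section B.1, $w_l$ is approximated by an $a_l$-admissible sequence. The tensor product of these sequences is $(a_1+a_2)$-admissible, and its inner product with $w_1\otimes w_2$ does not tend to zero. Since the supports are arbitrarily small, part (ii) and continuity force $g_{a_1+a_2}(x,\xi)\le1$. By homogeneity, this also holds when $g_{a_l}(x_l,\xi_l)\le1$. Thus $\mathcal C_{\Omega_1\times\Omega_2}\le\mathcal C_{\Omega_1}+\mathcal C_{\Omega_2}$.

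Conversely, suppose that $g_a(x,\xi)<1$ with $a<\infty$. Let $f_m$ be an $a$-admissible approximation of $w_1\otimes w_2$. For each factor, choose a basis of $H_m$ that is orthonormal in $L^2(\Omega_l)$ and orthogonal on the torus. Write $f_m=\sum c_{jk}\,\varphi_j\otimes\varphi'_k$.

The sum $\sum c_{jk}\langle\varphi_j,w_1\rangle\langle\varphi_k',w_2\rangle$ stays away from zero. It has $(2m+1)^d$ terms, each with bounded factors. So for some $(j,k)$ depending on $m$, all three factors have modulus at least $cm^{-d}$. Orthogonality on the torus then gives

$$
\|\varphi_j\|_{L^2(\mathbb T^{d_1})}\,\|\varphi'_k\|_{L^2(\mathbb T^{d_2})}\le e^{am+o(m)},
$$

and both norms are at least $1$. Along a subsequence, $\varphi_j$ is therefore $a_1$-admissible and $\varphi_k'$ is $a_2$-admissible, with $a_1+a_2\le a$.

By part (ii), the support of $\chi_l$ contains a point where $g_{a_l}(\cdot,\xi_l)\le1$. Shrink the supports, extract a limit of $(a_1,a_2)$, and use joint continuity. We obtain $\mathcal C_{\Omega_1}(x_1,\xi_1)+\mathcal C_{\Omega_2}(x_2,\xi_2)\le a$. The same compactness argument, applied to $t\xi$ with $t\uparrow1$, covers the case $g_a(x,\xi)=1$. ∎

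### B.3 From the empirical risk to the population risk

Write $\mathrm{pen}(f)$ for the sum of the two penalties in (1). Let $\varrho$ be the law of the $X_i$, and let $\bar f_m$ minimize $\|f-f_m^\star\|^2_{L^2(\varrho)}+\mathrm{pen}(f)$ over $H_m$.

**Lemma B.1.** *Assume that the $f_m^\star$ are uniformly bounded, and that $|f|^2\le K_m\|f\|^2_{L^2(\varrho)}$ on the support of $\varrho$ for all $f\in H_m$. Let $n/(K_m\log m)\to\infty$. Then, in probability, the empirical and $L^2(\varrho)$ norms agree on $H_m$ up to a factor tending to $1$, and*

$$
\|\hat f-\bar f_m\|^2_{L^2(\varrho)}+\mathrm{pen}(\hat f-\bar f_m)\to0 .
$$

*Proof.* Let $M\le\min(K_m,(2m+1)^d)$ be the dimension of $H_m$ in $L^2(\varrho)$. Let $\hat G$ be the empirical Gram matrix of an orthonormal basis. The matrix Chernoff inequality (Tropp, 2012) gives

$$
\mathbb P(\|\hat G-I\|>\epsilon)\le2Me^{-n\epsilon^2/(3K_m)},\qquad0<\epsilon<1 .
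$$

This proves the first claim.

Put $h=\hat f-\bar f_m$, and let the subscript $n$ denote empirical averages. Subtracting the two normal equations gives

$$
\|h\|_n^2+\mathrm{pen}(h)=\big(\langle Y,h\rangle_n-\langle f_m^\star,h\rangle_\varrho\big)+\big(\langle\bar f_m,h\rangle_\varrho-\langle\bar f_m,h\rangle_n\big).
$$

As a functional of $h\in H_m$, the first bracket has expected squared norm at most $CM/n$. The second is bounded by $\|\hat G-I\|\,\|f_m^\star\|_{L^2(\varrho)}\|h\|_{L^2(\varrho)}$. The right side is thus $o_{\mathbb P}(1)\|h\|_{L^2(\varrho)}$, and the result follows. ∎

### B.4 Proof of Theorem 3.1

Unlabeled norms are those of $L^2(\Omega)$.

**The extreme cases.** The formulas for $\omega<\omega_c$ and for $\tau=0$ are immediate. Let $\tau=\infty$. A solution $B\in L^2$ of $\mathscr LB=0$ solves a homogeneous linear ODE on almost every ray. If it vanishes on the open set $O_\omega$, it vanishes almost everywhere on $\Sigma_\omega$. Conversely, $A\mathbf 1_{\Omega\setminus\Sigma_\omega}$ satisfies both constraints, because the indicator is constant on rays. It is therefore the minimizer.

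**Lower bound.** We follow the scheme of $\Gamma$-convergence. By Lemmas A.1 and B.1, it suffices to prove that $B_m=e^{-i\omega mS}\bar f_m$ tends to $A_\omega$ in $L^2(\Omega)$. By (3), $\bar f_m$ minimizes

$$
E_m(f)=\|f-f_m^\star\|^2+|\Omega|\lambda_m\|f\|^2_{H^s}+\tau_m\|\mathscr L^{(m)}(e^{-i\omega mS}f)\|^2,
$$

where $\mathscr L^{(m)}=\sum_{j=1}^r(i\omega m)^{1-j}\mathscr L_j$.

Since $E_m(\bar f_m)\le E_m(0)=O(1)$, every subsequence of $(B_m)$ has a further subsequence that converges weakly to some $B$. By Theorem 2.2(ii), $B=0$ on $O_\omega$. Also, $\mathscr L^{(m)}B_m\to\mathscr LB$ as distributions. Along this subsequence,

$$
\liminf E_m(\bar f_m)\ge E(B)\ge e(\omega).
$$

We prove below that

$$
\limsup E_m(\bar f_m)\le e(\omega')\qquad\text{for every }\omega'>\omega.\tag{7}
$$

Right-continuity of $e$ then gives $B=A_\omega$ and $E_m(\bar f_m)\to E(B)$. Each term of the energy satisfies its own lower bound, so $\|B_m-A\|\to\|B-A\|$. The convergence is thus strong, which proves the theorem.

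**Proof of (7) for $\tau<\infty$.** Let $B=A_{\omega'}$, extended by zero. Take a smooth partition of unity $(\chi_l)$ on $\bar\Omega$, subordinate to Lipschitz charts and interior balls. For each $l$, take a smooth probability density $\zeta_l$ with compact support in an inward cone of the chart. Define the smooth function

$$
B^\eta(x)=\sum_l\int(\chi_lB)(x+\eta h)\,\zeta_l(h)\,dh .
$$

For small $\eta$, and $x\in\bar\Omega$ near the support of $\chi_l$, the points $x+\eta h$ lie in $\Omega$. Clearly $B^\eta\to B$ in $L^2(\Omega)$. If $\tau>0$, then also $\mathscr LB^\eta\to\mathscr LB$ in $L^2(\Omega)$. This follows from the lemma of Friedrichs (1944): the commutator of a mollifier with a smooth first-order operator tends to zero strongly on $L^2$.

Suppose that $x\in\bar\Omega$ and $B^\eta(x)\ne0$. Then $\Gamma(x+\eta h)\le1/\omega'$ for one of these inward translations. By (5), with a radius $\rho$ independent of $x$,

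$$
\Gamma(x)\le(1+C\sqrt\eta)(1/\omega'+C\eta),
$$

which is less than $1/\omega$ for small $\eta$. By compactness and continuity of $\Gamma$ in $\Omega$, such a translation also exists at every point of the support of $B^\eta|_{\bar\Omega}$. So the same bound holds there.

Theorem 2.2(i) now gives $f_m\in H_m$ with $E_m(f_m)\to E(B^\eta)$. Letting $\eta\to0$ proves (7).

**Proof of (7) for $\tau=\infty$.** Let $\mathcal W$ be the set of $B\in L^2(\Omega)$ such that

$$
\min_{f\in H_m}\ \|f-Be^{i\omega mS}\|^2+\mathrm{pen}(f)\to0 .
$$

The square root of this minimum is a seminorm in $B$, bounded by $\|B\|$. So $\mathcal W$ is a closed subspace. It suffices to prove that $A\mathbf 1_F\in\mathcal W$, where $F=\Omega\setminus\Sigma_{\omega'}$.

Call a ray *regular* if it meets $\partial\Omega$ transversally at two $C^1$ points. Almost every point of $\Omega$ lies on a regular ray. Indeed, the flow of $v$ started on $\partial\Omega$ is a locally Lipschitz function of the starting point and of time. Its Jacobian vanishes when $v$ is tangent at the starting point. By the area formula, the rays issued from tangency points or from non-$C^1$ points fill a null set.

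Let $I\subset F$ be a regular ray. Then $\Gamma\le1/\omega'$ on $I$. Near each endpoint, small inward translations along $I$ map $\bar\Omega$ into itself. By (5), the bound extends to $\bar I$.

By upper semicontinuity, $\bar I$ has a thin flow tube $\mathcal T\simeq\Delta\times(t_-,t_+)$, where $\Delta$ is a transversal disk, with the following properties. Its ends lie outside $\bar\Omega$, each fiber meets $\Omega$ in one ray, and $\omega\Gamma<1$ on $\mathcal T\cap\bar\Omega$.

For $\chi\in C_c^\infty(\Delta)$, extended constantly along the fibers, put $W_0=\chi A$. Solve successively in $\mathcal T$

$$
\mathscr LW_k=-\sum_{j=2}^r\mathscr L_jW_{k+1-j},\qquad k\ge1,
$$

with zero data on $\Delta$, and with $W_k=0$ for $k<0$. Each $W_k$ is supported on the fibers over the support of $\chi$. Extended by zero, it is smooth near $\bar\Omega$. By construction,

$$
\mathscr L^{(m)}\sum_{k=0}^N(i\omega m)^{-k}W_k=O(m^{-N-1}).
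$$

Apply Theorem 2.2(i) to each $W_k$. Since $\tau_m$ is polynomially bounded, a large enough $N$ shows that $\chi A\mathbf 1_{\mathcal T}\in\mathcal W$. Since $\mathcal W$ is closed, this holds for every bounded measurable $\chi$.

Countably many such tubes cover $F$ up to a null set. They split $F$ into disjoint measurable unions of rays, each contained in one tube. Summing in $L^2$ gives $A\mathbf 1_F\in\mathcal W$. ∎

### B.5 Proof of Theorem 4.1

Integration along characteristics gives, with $C$ depending only on $\alpha$,

$$
\|f\|^2_{L^2}\le C\big(\|f(-\alpha,\cdot)\|^2_{L^2(\mathbb T)}+\|\mathscr Df\|^2_{L^2}\big).\tag{8}
$$

By (8) and Lemma B.1 with $K_m=2m+1$, it suffices to study the population minimizer. We replace the datum $\sin x$ by $e^{ix}$ and take imaginary parts at the end.

The population risk decouples over the modes in $x$, so its minimizer is $\varphi_m(t)e^{ix}$. Put $B_m(t)=e^{i\omega m(t+\alpha)}\varphi_m(t)$. The risk is the Sobolev penalty, which is comparable to $\lambda_m\|\varphi_m\|^2_{H^s(\mathbb T)}$, plus

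$$
\mathcal E(B_m)=|B_m(-\alpha)-1|^2+2\pi\mu\int_{-\alpha}^\alpha|B_m'|^2 .
$$

The minimal risk is at most $1$, so $(B_m)$ is bounded in $H^1(-\alpha,\alpha)$. We apply Theorem 2.2 on $(-\alpha,\alpha)$ with $S(t)=-(t+\alpha)$. By Proposition 2.3, $\Gamma=1/\gamma$.

**Case $\omega<\omega_c$.** Theorem 2.2(i) with $B=1$ shows that the minimal risk tends to zero. Hence $B_m\to1$ in $H^1$.

If $a>0$ and there is no noise, the same competitor has empirical risk $O(m^{-\infty})$, and so does $\hat f$. The function $\hat f(-\alpha,\cdot)-\sin$ is a trigonometric polynomial of degree at most $m$. By Lemma B.1, its $L^2$ norm is $O(m^{-\infty})$ with probability tending to one. Applying (8) to $\hat f-f_m^\star$ proves (i).

**Case $\omega>\omega_c$.** Solving $\gamma(t)<\omega$ gives $O_\omega=(-t_\omega,t_\omega)$. By Theorem 2.2(ii), every weak $H^1$ limit of $(B_m)$ vanishes on this interval. If $a=0$, then $t_\omega=\alpha$ and $B_m\to0$, as claimed.

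Let $a>0$, so that $\ell>0$. Among the functions that vanish on $O_\omega$ and take the value $z$ at $-\alpha$, the least energy is $|z-1|^2+2\pi\mu|z|^2/\ell$. It is attained only by the function that is affine on $[-\alpha,-t_\omega]$ and zero afterwards. Minimizing over $z$ gives the unique minimizer

$$
B_\omega(t)=\frac{(\ell-(t+\alpha))_+}{\ell+2\pi\mu}.
$$

This function is an $H^1$ limit of smooth functions supported in $[-\alpha,-t_\omega)$. On that set $\omega\Gamma<1$, including at $-\alpha$ by (5). Theorem 2.2(i) therefore gives $\limsup\mathcal E(B_m)\le\mathcal E(B_\omega)$. By lower semicontinuity and uniqueness, $B_m\to B_\omega$ weakly in $H^1$, hence in $L^2$.

Finally, $0\le B_\omega(t)\le(1-(t+\alpha)/\ell)_+$. The squared relative error tends to

$$
\frac1{2\alpha}\int_{-\alpha}^\alpha(1-B_\omega)^2\ \ge\ \frac{\ell/3+2\alpha-\ell}{2\alpha}=1-\frac\ell{3\alpha}.\qquad∎
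$$
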